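# Separable but Hard to Recover: The Optimal Threshold for Inverting Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Huang, Peng, Song and Li proved that, unless NP = RP, Lipschitz two-layer ReLU networks cannot be inverted to within some very small constant error. We determine the optimal constant under the same assumption. For a 1-Lipschitz network on $[-1,1]^d$, guessing the origin gives error at most $\sqrt d$. We show that error $\epsilon\sqrt d$ is intractable for every $\epsilon<1$. This holds even when the network has only $(1+\eta)d$ hidden neurons and preserves every pairwise distance up to a factor $1-\eta$, for any fixed $\eta>0$. In the worst case, a representation can therefore keep almost all of the separability of the data while allowing no nontrivial recovery.

## 1 Introduction

In split inference, a client evaluates the first layers $h$ of a network and sends the representation $z=h(x^*)$ to a server. The privacy of $x^*$ depends on how well $h$ can be inverted. Exact inversion is NP-hard [LJDD19], but an attacker may be content with a rough reconstruction.

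Li, Huang, Peng, Song and Li [LHP+20] showed that rough reconstruction is also hard. Assuming NP ≠ RP, they ruled out normalized error $1/(60B)$ for $O(B)$-Lipschitz two-layer networks, where their proof takes $B\ge 10^7$. They used this result to motivate MixCon, a training loss that pushes representations together.

Their theorem leaves two questions open. How large an error remains intractable? And does the hardness require representations to be close together? We answer both.

- We raise the intractable error from a small constant to every constant below the trivial one, for both notions of approximation in [LHP+20]. This is optimal.
- We prove this for networks that are arbitrarily close to isometries. Exact isometries are easy to invert.
- We show that if distances need not be preserved, the optimal threshold already follows from P ≠ NP.

Section 2 defines the problem. Section 3 states the results and explains the idea, and Section 4 discusses their scope. Related work and all proofs are in the Appendix.

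## 2 Preliminary

**Threat model.** The attacker sees $z=h(x^*)$ and all weights of $h$, which are rational numbers.

**Problem formulation.** As in [LHP+20], a two-layer network is a map
$$h(x)=W_2\,\sigma(W_1x+b),\qquad x\in[-1,1]^d,\quad W_1\in\mathbb R^{m_1\times d},\quad W_2\in\mathbb R^{m_2\times m_1},$$
where $\sigma$ is the ReLU. A point $x$ of the cube is

- an *$\epsilon$-approximation in value* if $\|h(x)-z\|_2\le\epsilon\sqrt{m_2}$;
- an *$\epsilon$-approximate solution* if it is within distance $\epsilon\sqrt d$ of a preimage of $z$.

Rescaling $h$ rescales the error in value, so we normalize $h$ to be 1-Lipschitz. When $m_2\ge d$, the guess $x=0$ then achieves $\epsilon=1$ in both senses.

## 3 Hardness of Inversion without Loss of Separability

### 3.1 The optimal threshold

**Definition 3.1 (Near-isometry).** A network $h$ is an *$\eta$-isometry* if for all $x,x'\in[-1,1]^d$,
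$$(1-\eta)\|x-x'\|_2\le\|h(x)-h(x')\|_2\le\|x-x'\|_2 .$$

Such a network is injective. It preserves the minimum pairwise distance of every data set, which is the separability studied in [LHP+20], up to a factor $1-\eta$.

**Theorem 3.2 (Informal).** *Fix $\epsilon<1$ and $\eta>0$. Unless NP = RP, inversion cannot be $\epsilon$-approximated in polynomial time, in either sense, even for two-layer $\eta$-isometries with $m_1,m_2\le(1+\eta)d$.*

Neither $\epsilon=1$ nor $\eta=0$ can be allowed. The first is achieved by the origin. In the second case $h$ is affine on the cube, and inversion is a linear system.

**Theorem 3.3 (Informal).** *For general 1-Lipschitz two-layer networks, $\epsilon$-approximate inversion is NP-hard under deterministic reductions for every $\epsilon<1$.*

### 3.2 Hiding an input in a spiral

Let $u$ be a vertex of the cube that encodes a satisfying assignment, and let $t$ be the correlation of the input with $u$. Rotate the component of the input along $u$ toward a fresh output direction. Let the angle be zero for small $|t|$, and let it grow logarithmically to $\pi/2$ at $|t|=1$. This is a logarithmic spiral [Joh61]. It nearly preserves distances and sends $u$ to a point known in advance. To evaluate it, one needs $u$ only when the input is already correlated with $u$, and then $u$ can be list decoded from the input.

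The difficulty is to do this with one hidden layer. The network must decode and verify $u$, and its errors must be small in Lipschitz norm as well as in value. We use three tools.

1. Constant-depth circuits of averages and smooth functions can be flattened to one hidden layer (Lemma B.8).
2. There is a probabilistically checkable proof (PCP) in which false local views cancel in operator norm (Lemma B.9).
3. Such circuits can compute sums over superpolynomially many local views exactly (Lemma B.10).

The construction places one spiral on each local view. A global gate, which also opens logarithmically, controls all the spirals.

## 4 Discussion and Conclusion

We have found the exact error at which inverting Lipschitz two-layer networks becomes tractable, and shown that near-perfect conditioning does not change it. Worst-case hardness is therefore no evidence that small separability is what protects data. This does not conflict with the experiments of [LHP+20], which concern trained networks and particular attacks.

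Our guarantees concern the function $h$; the norms of its weight matrices may be polynomially large. The reduction also has a large polynomial blow-up, so we do not improve the running-time corollary that [LHP+20] derive from the Exponential Time Hypothesis. We leave open whether Theorem 3.2 holds with $\|W_1\|\|W_2\|=O(1)$.

---

**Roadmap of Appendix.** Section A reviews earlier work and the sources of our techniques. Section B.1 lists the theorems we cite, and Section B.2 states our results formally. Sections B.3–B.5 develop the three tools. Sections B.6 and B.7 give the two reductions.

## A Related Work

### A.1 Hardness of inversion

The closest work is [LHP+20], which reduces from bounded-occurrence MAX3SAT and gives no lower bound on distances between representations. [LJDD19] proves NP-hardness of exact inversion. [KH23] gives conditional exponential lower bounds for exact inversion, and for deciding whether the distance to the range is below a given threshold. [FGS24, FGHS25] study injectivity and verification. We know of no earlier optimal error threshold for inversion, and of no earlier hardness result for nearly isometric two-layer networks.

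### A.2 Algorithms for inversion

Guarantees are known for expansive networks with random weights [HV18, LJDD19]. [LEC19] proves convergence to a neighborhood of a solution for generators that are nearly isometric and have bounded curvature. Theorem 3.2 shows that near-isometry alone gives no nontrivial guarantee.

### A.3 Sources of the techniques

The low distortion of logarithmic spirals is classical [Joh61], as is the expansion of polynomials into ridge functions [Pin99].

The outer PCP uses the arithmetization and curves of [BFLS91, ALM+98], in the low-error form of [RS97, AS03, DH13]. The rerandomization step in its analysis is standard in that literature. Proof composition is due to [AS98]. Composing just once, with a constant-query inner PCP of subexponential length, is the idea of [ABS+25]. Our inner code is a tensor version of the Hadamard PCP of [ALM+98]. Our list decoder follows proofs of the XOR lemma [Lev87, IJKW10].

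What we add is the operator-norm form of soundness, the exact evaluation of list sums by smooth circuits, and their use to control distances at all scales.

## B Optimal hardness of neural network inversion

### B.1 Preliminaries

**Theorem B.1 ([VV86]).** *If a randomized polynomial-time algorithm decides satisfiability of 3-CNF formulas promised to have at most one satisfying assignment, then NP = RP.*

**Theorem B.2 ([HKSS23, Theorem 1.5]).** *There is an absolute constant $c>0$ with the following property. Let $\mathbb F$ be a finite field, $f:\mathbb F^m\to\mathbb F$, and $\varepsilon>\varepsilon_0>(D/|\mathbb F|)^c$. Assign to each line a univariate polynomial of degree at most $D$. Suppose that the polynomial of a random line agrees with $f$ at a random point of that line with probability at least $\varepsilon$. Then some polynomial of degree at most $D$ agrees with $f$ on at least an $\varepsilon-\varepsilon_0$ fraction of $\mathbb F^m$.*

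**Theorem B.3 ([AKK+05]).** *For all $p\in\mathbb N$ and $\delta>0$ there is $\delta'>0$, independent of $m$, with the following property. Suppose $f:\mathbb F_2^m\to\mathbb F_2$ satisfies*
$$\sum_{\emptyset\ne S\subseteq[p+1]}f\Big(\sum_{i\in S}x_i\Big)=0$$
*with probability at least $1-\delta'$ over uniform $x_1,\dots,x_{p+1}$. Then $f$ differs from a polynomial of degree at most $p$ on at most a $\delta$ fraction of points. Polynomials of degree at most $p$ with no constant term always pass this test.*

**Theorem B.4 (Label cover [ALM+98, Fei98, Raz98]).** *For every $\delta>0$ the following problem is NP-hard. The input is a biregular bipartite graph with constant degrees and constant-size alphabets, with a map $p_{uv}$ from the left alphabet to the right alphabet on each edge. One must distinguish whether some labeling satisfies all these maps, or every labeling satisfies at most a $\delta$ fraction of them.*

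**Notation.** An *array* is a real function on a finite set. We use the normalized inner product $\langle a,b\rangle=\mathbb E_i\,a_ib_i$ and norm $\|a\|=\langle a,a\rangle^{1/2}$. For a pair of arrays, $\|(a,b)\|^2=\|a\|^2+\|b\|^2$. The unnormalized Euclidean norm is $\|\cdot\|_2$. For a map $F$ on a cube, put
$$\|F\|_*=\sup\|F\|+\mathrm{Lip}(F),$$
with both terms in normalized norms. Scalar functions act on arrays entrywise.

We write $n$ for an upper bound on the size of the input formula, and we may assume that $n$ is large. Constants may depend on $\eta$. All $O(1)$ and $o(1)$ bounds are uniform over formulas.

Put $\kappa=\eta/100$ and $\tau=e^{-2/\kappa}$. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le2$. Define
$$\vartheta(t)=\mathrm{sign}(t)\,\chi\big(1+\tfrac\kappa2\ln|t|\big),\qquad\vartheta(0)=0 .$$
Then $\vartheta$ is smooth, odd and $[-1,1]$-valued. It vanishes on $[-\tau,\tau]$, equals $1$ on $[1,\infty)$, and satisfies $|t\vartheta'(t)|\le\kappa$.

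### B.2 Our results

**Theorem B.5.** *Fix a rational $\eta\in(0,1)$. A deterministic polynomial-time algorithm maps each 3-CNF formula $\phi$ with at most one satisfying assignment to a two-layer network $h$ and a target $z$. The dimensions satisfy $m_1\le(1+\eta)d$ and $d\le m_2\le(1+\eta)d$, and the following hold.*

- ***Completeness.*** *If $\phi$ is satisfiable, then $h(x^*)=z$ for some $x^*\in\{\pm1\}^d$.*
- ***Soundness.*** *Otherwise $\|h(x)-z\|_2>(1-\eta)\sqrt d$ for all $x\in[-1,1]^d$.*
- ***Near-isometry.*** *In both cases $h$ is an $\eta$-isometry.*

This implies the main theorem, and also rules out any constant correlation with the input.

**Theorem B.6 (Formal statement of Theorem 3.2).** *Assume NP ≠ RP, and fix $\epsilon,\eta\in(0,1)$. Consider instances in which $h$ is a two-layer $\eta$-isometry with $m_1,m_2\le(1+\eta)d$, and $z=h(x^*)$ for some $x^*\in\{\pm1\}^d$. No randomized polynomial-time algorithm finds, with probability at least $2/3$ on every such instance, a point $x\in[-1,1]^d$ satisfying any one of*
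$$\text{(i) }\|h(x)-z\|_2\le\epsilon\sqrt{m_2},\qquad\text{(ii) }\|x-x^*\|_2\le\epsilon\sqrt d,\qquad\text{(iii) }\langle x,x^*\rangle\ge\eta .$$

*Proof.* Decreasing $\eta$ and increasing $\epsilon$ only strengthens the claim. So assume that $\eta$ is rational and $\epsilon\ge\sqrt{1-\eta^2}$. Apply Theorem B.5 with a parameter $\eta'\le\eta$ such that $\epsilon\sqrt{1+\eta'}\le1-\eta'$.

If $x$ satisfies (iii), then $\|\eta x-x^*\|^2\le1-\eta^2$, so $\eta x$ satisfies (ii). Condition (ii) implies (i), and (i) gives error at most $(1-\eta')\sqrt d$.

Run the supposed algorithm for its allotted time. Accept if it returns a point $x$ of the cube such that $h(x)$ or $h(\eta x)$ is within $(1-\eta')\sqrt d$ of $z$. By completeness and soundness this decides $\phi$, and Theorem B.1 gives NP = RP. ∎

**Theorem B.7 (Formal statement of Theorem 3.3).** *Fix $\epsilon<1$. For 1-Lipschitz two-layer networks with $m_2=d$, it is NP-hard to distinguish $z\in h(\{\pm1\}^d)$ from $\min_{x\in[-1,1]^d}\|h(x)-z\|_2>\epsilon\sqrt d$.*

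The assumptions differ for a reason. An injective network has at most one Boolean preimage of $z$, so Theorem B.5 without its promise would imply NP = UP.

### B.3 Flattening smooth circuits

A *smooth circuit* starts from an input array $y\in[-1,1]^d$ and computes $O(1)$ further arrays, each of size $n^{O(1)}$. Each new array is one of the following.

1. A sum of two earlier arrays.
2. An *average*
$$Z(i)=\mathbb E_j\,K(i,j)\prod_{a=1}^rZ_a(\varpi_a(i,j))$$
of $r=O(1)$ earlier arrays. The coefficients $K(i,j)$ are rational and $O(1)$. Each index $\varpi_a(i,j)$ must be uniformly distributed when $(i,j)$ is. The case $r=0$ gives constants.
3. A *smooth gate* $f(Z)$. Here $f$ comes from a fixed finite list of smooth functions that take rational values on the integers.

The tables $K$ and $\varpi_a$ must be computable in polynomial time. Entrywise products, inner products and constant tensor powers are all averages. Polynomially many circuits that differ only in their tables can be run in parallel as one circuit.

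An input is *integral* if every smooth gate receives only integers on that input.

**Lemma B.8.** *Let a smooth circuit compute $H$, and let $\delta>0$ be a constant. In polynomial time one can construct a two-layer network $h$ with $\|h-H\|_*\le\delta$, such that $h(u)=H(u)$ at every integral input $u\in\{\pm1\}^d$.*

*Proof.* **Step 1: from circuits to polynomials.** By Jensen's inequality and uniformity of the indices, an average satisfies, for each $a$,
$$\|Z\|_\infty\le O(1)\prod_b\|Z_b\|_\infty,\qquad\|Z\|\le O(1)\,\|Z_a\|\prod_{b\ne a}\|Z_b\|_\infty.\tag{1}$$
Let a dot denote the derivative in an input direction of norm one. By (1) and induction, there is a constant $C$ with $\|Z\|_\infty\le C$ and $\|\dot Z\|\le C$ for every array in the circuit.

Replace each smooth gate $f$ by a rational polynomial $\tilde f$ that is $\xi$-close to $f$ in $C^1[-C-1,C+1]$ and equals $f$ at the integers of that interval. To obtain $\tilde f$, approximate $f'$ uniformly, integrate, and add a small Lagrange interpolant.

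We claim that for small $\xi$ the new arrays satisfy $\|\tilde Z-Z\|_\infty=O(\xi)$ and $\|\dot{\tilde Z}-\dot Z\|=O(\xi)$. We use induction, and sums are immediate. For an average, change one factor at a time and apply (1), always measuring the dotted factor in the norm $\|\cdot\|$. For a smooth gate, the bound on values is clear, and
$$\tilde f'(\tilde Z)\dot{\tilde Z}-f'(Z)\dot Z=\big(\tilde f'(\tilde Z)-f'(Z)\big)\dot{\tilde Z}+f'(Z)\big(\dot{\tilde Z}-\dot Z\big).$$
The first parenthesis is $O(\xi)$ in every entry, which proves the claim.

For a small constant $\xi$ we obtain a polynomial map $P$ of constant degree with $\|P-H\|_*\le\delta/2$. It equals $H$ at integral inputs, and it can be expanded in polynomial time. By induction over the gates, the absolute values of the coefficients of each output entry sum to $O(1)$.

**Step 2: from polynomials to networks.** Every monomial, with repeated indices allowed, satisfies
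$$y_{i_1}\cdots y_{i_r}=\frac1{r!}\,\mathbb E_{\varepsilon\in\{\pm1\}^r}\;\varepsilon_1\cdots\varepsilon_r\Big(\sum_a\varepsilon_ay_{i_a}\Big)^r .$$
Replace $t\mapsto t^r$ on $[-r,r]$ by its piecewise linear interpolant at the multiples of $1/M$, where $M$ is an integer. This uses $O(M)$ ReLUs, with constants supplied by the neuron $\sigma(1)$. The interpolant is exact at integers, and its error in value and in slope is $O(1/M)$.

The resulting network equals $P$ on $\{\pm1\}^d$ and satisfies $\|h-P\|_*=O(\sqrt d/M)$. Take $M$ to be a large constant times $d$. ∎

### B.4 A PCP whose false views cancel

**Lemma B.9.** *Let $\phi$ have at most one satisfying assignment. In polynomial time one can construct sets $I,J,\mathcal B$ and, for each block $B\in\mathcal B$, a map $\iota_B:J\to I$ and a Boolean circuit recognizing a set of labels $\Sigma_B\subseteq\{\pm1\}^J$. The set $J$ and these circuits have size $(\log n)^{O(1)}$, and the following hold.*

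*(a) The index $\iota_B(j)$ is uniform in $I$ when $(B,j)$ is uniform.*

*(b) Distinct labels of a block satisfy $|\langle c,c'\rangle|=o(1)$.*

*(c) If $\phi$ is satisfiable, there is $\Pi\in\{\pm1\}^I$ such that $c_B^*:=\Pi\circ\iota_B$ belongs to $\Sigma_B$ for all $B$.*

*(d) For real weights $q=(q_{B,c})$, define*
$$(\mathcal Aq)(i)=\mathbb E_{B,j}\Big[\sum_{c\in\Sigma_B}q_{B,c}\,c(j)\ \Big|\ \iota_B(j)=i\Big],\qquad\|q\|_{2,1}^2=\mathbb E_B\Big(\sum_c|q_{B,c}|\Big)^2 .$$
*Put $\bar q=\mathbb E_B\,q_{B,c_B^*}$. If $\phi$ is unsatisfiable, put $\Pi=0$ and $\bar q=0$ instead. Then for all $q$,*
$$\|\mathcal Aq-\bar q\,\Pi\|\le o(1)\,\|q\|_{2,1}.$$

We call $c_B^*$ the *true* label of $B$ and all other labels *false*. If $\phi$ is unsatisfiable, every label is false.

*Proof.* **Step 1: identities with at most one solution.** Let $\mathbb F$ be a field of characteristic two and size $\Theta(\log^7n)$, with elements $\zeta_0,\zeta_1,\dots$. Choose $\{0,1\}\subseteq G\subseteq\mathbb F$ with $|G|=\lceil\log n\rceil$. Index the variables by $G^l$, where $l$ is least with $|G|^l\ge n$. Add clauses that force the unused variables to zero, and add the clause "$x_a=0$ or $x_a=1$" for every $a$.

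Repeating literals if necessary, write every clause as "$x_a=e_1$ or $x_b=e_2$ or $x_c=e_3$". Let $M=3l+3$, so that $|\mathbb F|^{M+1}=n^{O(1)}$. Let $\hat\phi$ be the polynomial of individual degrees below $|G|$ that equals, on $G^M$, the indicator of the clause tuples $(a,b,c,e_1,e_2,e_3)$.

For a polynomial $F(r_0,\dots,r_M)$, define
$$F_j=F(\zeta_j,\cdot),\qquad X(a)=F_0(a,0,\dots,0)\quad(a\in\mathbb F^l),$$
$$S(a,b,c,e)=\hat\phi(a,b,c,e)\,(X(a)-e_1)(X(b)-e_2)(X(c)-e_3).$$
Let $\mathsf I_j$ denote Lagrange interpolation in the variable $r_j$ from the nodes $G$. Let $L_0,\dots,L_M$ be the Lagrange basis for $\zeta_0,\dots,\zeta_M$. Consider the formal identities
$$\begin{gathered}F=\sum_{j=0}^ML_j(r_0)F_j,\qquad F_0=X(r_1,\dots,r_l),\qquad F_0=\mathsf I_jF_0\quad(1\le j\le l),\\F_1=\mathsf I_1S,\qquad F_j=\mathsf I_jF_{j-1}\quad(2\le j\le M),\qquad F_M=0.\end{gathered}\tag{2}$$

The second line says that $S$ vanishes on $G^M$. Equivalently, $X|_{G^l}$ is a Boolean satisfying assignment. Given that assignment, (2) determines $F_0$, then $F_1,\dots,F_M$, and then $F$. So (2) has exactly one solution $F^*$ if $\phi$ is satisfiable, and none otherwise.

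Choose $\Delta=O(\log^2n)$ that bounds both $\deg F^*$ and the number of values of $F$ needed to evaluate all of (2) at a point $r$. If $\deg F\le\Delta^2$, the identities have degree $O(\Delta^2)$. By the Schwartz–Zippel lemma, any such $F$ other than $F^*$ satisfies (2) at only an $o(1)$ fraction of points $r$.

**Step 2: blocks and labels.** For each $r$, let $C_r$ be a curve of degree less than $\Delta$ that passes, at parameters $\zeta_0,\zeta_1,\dots$, through the points read when evaluating (2) at $r$. A block is a triple $B=(r,x,x')$ of points of $\mathbb F^{M+1}$. Define
$$\Gamma_B(\alpha)=C_r(\alpha_0)+\alpha_1x+\alpha_2x',\qquad\Omega=\{\alpha\in\mathbb F^3:\alpha_1\ne0\}.$$
Put $I=\mathbb F^{M+1}\times\mathbb F$, $J=\Omega\times\mathbb F$ and $\iota_B(\alpha,\beta)=(\Gamma_B(\alpha),\beta)$.

The labels of $B$ are the arrays
$$c_P(\alpha,\beta)=(-1)^{\mathrm{Tr}(\beta P(\alpha))},$$
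where $P$ is a trivariate polynomial of degree at most $\Delta^2$ whose values $P(\zeta_i,0,0)$ satisfy (2) at $r$. Here $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Membership is decided by interpolation, with a circuit of size $|\mathbb F|^{O(1)}$ in which the required values of $\hat\phi$ are hardwired.

For each $\alpha\in\Omega$ the point $\Gamma_B(\alpha)$ is uniform, which gives (a). For $P\ne P'$ we have $\langle c_P,c_{P'}\rangle=\Pr_{\alpha\in\Omega}[P(\alpha)=P'(\alpha)]=o(1)$, which gives (b). For (c), take $\Pi(x,\beta)=(-1)^{\mathrm{Tr}(\beta F^*(x))}$.

The points $\Gamma_B(\alpha)$ and $\Gamma_B(\alpha')$ are independent unless $\alpha_2/\alpha_1=\alpha_2'/\alpha_1'$. Therefore every real function $g$ on $\mathbb F^{M+1}$ satisfies
$$\mathbb E_B\Big(\mathbb E_{\alpha\in\Omega}\,g(\Gamma_B(\alpha))-\mathbb Eg\Big)^2\le\|g\|^2/|\mathbb F|.\tag{3}$$

**Step 3: false labels agree with no function.** Let $f:\mathbb F^{M+1}\to\mathbb F$ be arbitrary, and choose a false label $P_B$ in every block. Blocks with no false label contribute zero in what follows. We claim that, uniformly in these choices,
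$$\Pr_{B,\alpha}\big[P_B(\alpha)=f(\Gamma_B(\alpha))\big]=o(1).\tag{4}$$

Fix $\delta>0$. Let $\mathcal L$ be the set of polynomials of degree at most $\Delta^2$ that agree with $f$ on at least a $\delta$ fraction of points. Any two of them agree on an $o(1)$ fraction, so inclusion–exclusion gives $|\mathcal L|\le2/\delta$.

Form $f'$ by resampling $f$ uniformly and independently at every point where it agrees with a member of $\mathcal L$. Any fixed polynomial of degree at most $\Delta^2$ gets agreement less than $\delta$ from the unchanged points. By Hoeffding's inequality, it gets agreement at least $\delta$ from the resampled points with probability at most $\exp(-\delta^2|\mathbb F|^{M+1})$. The number of such polynomials is at most
$$|\mathbb F|^{(\Delta^2+1)^{M+1}}=\exp\big(o(|\mathbb F|^{M+1})\big).$$
Hence some $f'$ has agreement less than $2\delta$ with all of them.

As $\alpha_2$ varies, $\Gamma_B(\alpha)$ traces a uniformly random line, apart from the negligible event $x'=0$. The restriction of $P_B$ to this line has degree at most $\Delta^2$. Theorem B.2, with $\varepsilon=3\delta$ and $\varepsilon_0=\delta$, gives
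$$\Pr\big[P_B(\alpha)=f'(\Gamma_B(\alpha))\big]\le3\delta+o(1).$$

Every remaining agreement in (4) has $P_B(\alpha)=F(\Gamma_B(\alpha))$ for some $F\in\mathcal L$. Fix such an $F$. Blocks with $P_B\ne F\circ\Gamma_B$ contribute $O(\Delta^3/|\mathbb F|)=o(1)$. If $P_B=F\circ\Gamma_B$, then $F\ne F^*$ because $P_B$ is false, and yet $F$ satisfies (2) at $r$. By Step 1 this happens for an $o(1)$ fraction of blocks. Since $\delta$ was arbitrary, (4) follows.

**Step 4: the operator bound.** Let $v$ be an array on $I$ with $\|v\|=1$. Define
$$\hat v_x(a)=\mathbb E_\beta\,v(x,\beta)(-1)^{\mathrm{Tr}(\beta a)},\qquad\nu(x)=\Big(\sum_a\hat v_x(a)^2\Big)^{1/2}.$$
By Parseval's identity $\|\nu\|=1$. Also $\langle c_P,v\circ\iota_B\rangle=\mathbb E_\alpha\,\hat v_{\Gamma_B(\alpha)}(P(\alpha))$. Let $e_B$ be the maximum of $|\langle c,v\circ\iota_B\rangle|$ over the false labels of $B$.

We first bound $\mathbb E_Be_B$. Fix $\xi>0$. Coefficients of size at most $\xi$ contribute at most $\xi$. Points with $\nu(x)>1/\xi$ contribute at most $\xi\,\mathbb E\nu^2=\xi$. At every other point at most $\xi^{-4}$ coefficients remain, each of size at most $1/\xi$. They are covered by at most $\xi^{-4}$ functions $f$, so by (4) they contribute $\xi^{-5}o(1)$. Thus $\mathbb E_Be_B=o(1)$.

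Next, $e_B\le\mathbb E_\alpha\,\nu(\Gamma_B(\alpha))$ and $\mathbb E\nu\le1$. So by (3),
$$\|e\|\le\|\min(e,1)\|+|\mathbb F|^{-1/2}\le(\mathbb E_Be_B)^{1/2}+|\mathbb F|^{-1/2}=o(1).$$
For the true labels, apply (3) to $g(x)=\hat v_x(F^*(x))$. It shows that the array $B\mapsto\langle c_B^*,v\circ\iota_B\rangle-\langle\Pi,v\rangle$ has norm $o(1)$. Finally,
$$\langle\mathcal Aq-\bar q\Pi,v\rangle=\mathbb E_B\,q_{B,c_B^*}\big(\langle c_B^*,v\circ\iota_B\rangle-\langle\Pi,v\rangle\big)+\mathbb E_B\sum_{c\text{ false}}q_{B,c}\langle c,v\circ\iota_B\rangle,$$
where the first term is absent if $\phi$ is unsatisfiable. By Cauchy–Schwarz, both terms are $o(1)\|q\|_{2,1}$. Taking the supremum over $v$ proves (d). ∎

### B.5 Summing over labels

A block may have superpolynomially many labels. The next lemma lets a smooth circuit sum over all those that correlate with its input.

**Lemma B.10.** *There is a perfect square $D=n^{O(1)}$ such that each block has an encoding $\mathrm{Enc}:\Sigma_B\to\{\pm1\}^D$ and a smooth circuit with the following properties. The circuits of different blocks differ only in their tables. On input $y\in[-1,1]^D$, the circuit outputs polynomially many triples $(\lambda_\omega,e_\omega,c_\omega)\in\mathbb R\times[-1,1]^D\times[-1,1]^J$.*

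*(a) Distinct labels satisfy $|\langle\mathrm{Enc}(c),\mathrm{Enc}(c')\rangle|\le\tau^2/2$.*

*(b) If a vector-valued function $\Xi(e,c)$ vanishes whenever $|\langle y,e\rangle|\le\tau$, then*
$$\mathbb E_\omega\,\lambda_\omega\,\Xi(e_\omega,c_\omega)=\sum_{c\in\Sigma_B}\Xi(\mathrm{Enc}(c),c).$$

*(c) The input $y=\mathrm{Enc}(c)$ is integral, and on it every triple equals $(1,\mathrm{Enc}(c),c)$.*

*Proof.* **Step 1: a multilinear code.** Let $L=\lfloor(\log_2n)^{1/5}\rfloor$. Choose a constant $p$ such that $L^p$ exceeds the size of every Boolean circuit in Lemma B.9. Introduce a variable for each wire, and force the unused variables to zero. Labels then correspond bijectively to the solutions $\xi$ of a quadratic system over $\mathbb F_2$,
$$\sum_{i,j}C_{gij}\,\xi_i\xi_j=b_g,\qquad g,i,j\in[L]^p .$$
Fix an entry $C_{g_0i_0j_0}=1$; the equation for the output wire provides one.

Put $U=[L]^5$ and identify $([L]^p)^5$ with $U^p$. A tensor $Z\in\mathbb F_2^{U^p}$ defines the multilinear form
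$$Z(A)=\sum_{u\in U^p}Z_u\prod_{a=1}^pA_a(u_a),\qquad A\in(\mathbb F_2^U)^p .$$
The array $w_Z(A)=(-1)^{Z(A)}$ has length $N=2^{pL^5}\le n^p$. For a label $c$ with solution $\xi$, put $w(c)=w_{C\otimes\xi\otimes\xi}$.

For an arbitrary $Z$, set $\xi^Z_i=Z_{g_0i_0j_0ii}$. Then $Z$ comes from a label exactly when
$$Z=C\otimes\xi^Z\otimes\xi^Z\qquad\text{and}\qquad\Big(\sum_{i,j}Z_{gijij}\Big)_g=b.\tag{5}$$
These are equalities of tensors with at most $5p$ indices in $[L]$. Contract each index with an independent uniform vector in $\mathbb F_2^L$. A false equality stays false with probability at least $2^{-5p}$.

Each contraction of $Z$, of $\xi^Z$, or of $(\sum_{i,j}Z_{gijij})_g$ is a single value $Z(A)$, because its coefficients factor over the $p$ coordinates. So the contracted equalities can be checked from four values of $Z(\cdot)$. For the same reason, $c(j)=w(c)(A^{(j)})$ for a known position $A^{(j)}$.

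**Step 2: correction.** For $v\in[-1,1]^N$, define the average
$$\mathcal R(v)(A)=\mathbb E_{A'}\prod_{\varepsilon\in\{0,1\}^p}v(A_1'+\varepsilon_1A_1,\dots,A_p'+\varepsilon_pA_p).$$
For each fixed $A$, every point read is uniform. Multilinearity gives $\mathcal R(\pm w_Z)=w_Z$, and therefore $\|\mathcal R(v)-w_Z\|_\infty\le2^p\|v\mp w_Z\|$. With $r=2^{-p-1}$ and $R(v)=\vartheta(2\mathcal R(v))$, we get
$$R(v)=w_Z\quad\text{whenever }\|v-w_Z\|\le r\text{ or }\|v+w_Z\|\le r.\tag{6}$$
In particular, $Z\ne Z'$ implies $\|w_Z\pm w_{Z'}\|>r$, and so $|\langle w_Z,w_{Z'}\rangle|<1-r^2/2$.

**Step 3: testing.** Test a Boolean array $(-1)^f$ by making three checks.

- Run the test of Theorem B.3.
- Check at random points that $f$ is additive in each of its $p$ arguments.
- Check the contracted equalities (5), replacing each $Z(A)$ by $\sum_\varepsilon f(A_1'+\varepsilon_1A_1,\dots,A_p'+\varepsilon_pA_p)$ for a random $A'$.

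The test makes $O(1)$ queries, each uniformly distributed, and it always accepts $w(c)$.

Fix a small $\delta>0$, and suppose that the rejection probability is sufficiently small. By Theorem B.3, $f$ is $\delta$-close to a polynomial $f_0$ of degree at most $p$. Since the queries are uniform, $f_0$ is rejected with probability less than $2^{-5p}$. A nonzero function of degree at most $p$ over $\mathbb F_2$ is nonzero with probability at least $2^{-p}$, so $f_0$ is additive in each argument. Hence $f_0=Z(\cdot)$ for some $Z$, and (5) holds. Thus $(-1)^f$ is $\delta$-close to some $w(c)$.

For real $v$, evaluate the multilinear extension of the acceptance predicate on the queried entries. Average over the randomness and multiply by $\|v\|^2$. The result $V(v)\in[0,1]$ is computed by sums and averages. If $V(v)\ge1-\beta$, then
$$\|v-\mathrm{sign}(v)\|^2\le1-\|v\|^2\le\beta,$$
so $\mathrm{sign}(v)$, with zeros rounded to $1$, is rejected with probability $O(\sqrt\beta)$. For a small enough rational constant $\beta$, this forces $\|v-w(c)\|\le r$ for some label $c$.

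Put $T(v)=\chi(1-(1-V(v))/\beta)$. By (6),
$$T(w(c))=1,\qquad T(v)\ne0\ \Longrightarrow\ R(v)=w(c)\text{ for some }c\in\Sigma_B.\tag{7}$$

**Step 4: list decoding.** Choose an even constant $k\ge64/(\tau r)^2$ with $(1-r^2/2)^k\le\tau^2/2$. Put $\mathrm{Enc}(c)=w(c)^{\otimes k}$ and $D=N^k$. This gives (a).

An *axis line* $\ell:[N]\to[N]^k$ varies one coordinate and fixes the others. Let $\omega$ consist of independent uniform axis lines $\ell_0,\dots,\ell_k$ and signs $\varepsilon_0,\dots,\varepsilon_k$. Compute
$$v_\omega=R\Big(\vartheta\Big(\sum_{a=0}^k\varepsilon_a\,y\circ\ell_a\Big)\Big),\qquad T_\omega=T(v_\omega),\qquad\tilde w_\omega=R(v_\omega).$$
Let $w=w(c)$ and $\mu=\langle y,w^{\otimes k}\rangle$. We claim that if $|\mu|\ge\tau$, then $v_\omega=w$ with probability at least $\theta:=2^{-k-2}$.

Let $g=y\cdot w^{\otimes k}$ entrywise, and let $g_j$ be its conditional expectation given coordinate $j$. The functions $g_j-\mu$ are projections of $g$ onto mutually orthogonal subspaces, so $\sum_j\|g_j-\mu\|^2\le1$. Since $\mathbb E_\ell\,g\circ\ell=\frac1k\sum_jg_j$, adding squared bias and variance gives
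$$\mathbb E\,\Big\|\frac1{k+1}\sum_ag\circ\ell_a-\mu\Big\|^2\le\frac2k .$$
With probability at least $1/2$ the squared norm is at most $4/k$. In that case the average is within $\tau/2$ of $\mu$ outside a $16/(k\tau^2)\le r^2/4$ fraction of coordinates.

Each $w^{\otimes k}\circ\ell_a$ equals $\pm w$. With probability $2^{-k-1}$, every $\varepsilon_a$ is the corresponding sign, and then
$$\sum_a\varepsilon_a\,y\circ\ell_a=w\cdot\sum_ag\circ\ell_a .$$
Since $(k+1)\tau/2\ge1$, applying $\vartheta$ gives an array within distance $r$ of $\mathrm{sign}(\mu)w$. The claim follows from (6).

**Step 5: removing multiplicities.** Compute
$$\nu_\omega=\mathbb E_{\omega'}\,T_{\omega'}\,\chi\Big(1-\frac{2(1-\langle\tilde w_\omega,\tilde w_{\omega'}\rangle)}{r^2}\Big),\qquad\lambda_\omega=T_\omega\,\frac{\chi(2\nu_\omega/\theta-1)}{\nu_\omega}.$$
The last quotient is a smooth function of $\nu_\omega$, taken to be zero near zero. Put $e_\omega=\tilde w_\omega^{\otimes k}$ and $c_\omega(j)=\mathcal R(\tilde w_\omega)(A^{(j)})$.

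If $T_\omega\ne0$, then by (7) we have $\tilde w_\omega=w(c)$ and $(e_\omega,c_\omega)=(\mathrm{Enc}(c),c)$ for a label $c$. By the correlation bound of Step 2, $\nu_\omega$ then equals
$$\nu(c):=\mathbb E_{\omega'}\,T_{\omega'}\,\mathbf 1[\tilde w_{\omega'}=w(c)].$$
If $|\langle y,\mathrm{Enc}(c)\rangle|>\tau$, Step 4 gives $\nu(c)\ge\theta$. So $c$ receives total weight $\nu(c)/\nu(c)=1$. On every other label $\Xi$ vanishes. This proves (b).

If $y=\mathrm{Enc}(c)$, then $\sum_a\varepsilon_a\,y\circ\ell_a$ is an odd multiple of $w(c)$. Hence $v_\omega=\tilde w_\omega=w(c)$ and $T_\omega=\nu_\omega=\lambda_\omega=1$. All smooth gates receive integers, which proves (c). ∎

### B.6 Proof of Theorem B.5

We construct a smooth circuit $H$, verify the three properties for it, and then convert it to a network.

**The spiral.** For $s\in[0,1]$, define a curve in $\mathbb C$ and real functions $a,b,\psi$ by
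$$\gamma_s(t)=t\exp\big(\tfrac{\mathrm i\pi}2s\,\vartheta(t)^2\big)=t+a(t,s)+\mathrm i\,b(t,s),\qquad\psi(t)=t\,\vartheta(t)^2 .$$
The functions $a$ and $b$ vanish if $|t|\le\tau$ or $s=0$. Also $a(1,1)=-1$, $b(1,1)=1$ and $|\psi'|\le1+2\kappa$. We have
$$\Big||\gamma_s(t)-\gamma_s(t')|-|t-t'|\Big|\le\pi\kappa|t-t'|,\qquad|\gamma_s(t)-\gamma_{s'}(t)|\le\tfrac\pi2|s-s'|\,|\psi(t)|.\tag{8}$$
The second bound is immediate. For the first, we may assume $0<|t'|\le|t|$. The angle is even in $t$, so the two angles differ by at most $\pi\kappa\ln|t/t'|$. Giving $\gamma_s(t')$ the angle of $\gamma_s(t)$ therefore moves it by at most $\pi\kappa|t'|\ln|t/t'|\le\pi\kappa|t-t'|$.

**The construction.** The input is $y=(y_B)_{B\in\mathcal B}$ with $y_B\in[-1,1]^D$. Define
$$t_{B,c}=\langle y_B,\mathrm{Enc}(c)\rangle,\qquad q_{B,c}=\psi(t_{B,c})^2,\qquad v=\vartheta(\mathcal Aq),\qquad s_{B,c}=\chi\big(4\langle v\circ\iota_B,c\rangle-3\big).$$
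For any family $s=(s_{B,c})$, let $H_s(y)\in\mathbb R^{\mathcal B\times[D]}\times\mathbb R^{\mathcal B}$ have blocks
$$H_s(y)_B=(y_B,0)+\sum_{c\in\Sigma_B}\big(a(t_{B,c},s_{B,c})\,\mathrm{Enc}(c),\ b(t_{B,c},s_{B,c})\big).$$
Put $H(y)=H_{s(y)}(y)$ and $z_0=(0,\mathbf 1)$.

The sums over labels in $\mathcal Aq$ and in $H$ have the form required by Lemma B.10(b). By Lemma B.9(a), the operations involving $\iota_B$ are averages. Hence a smooth circuit computes $H$ exactly.

We record two facts. First, **each block has at most one label with $s_{B,c}\ne0$**. Two such labels would give
$$\tfrac32<\langle v\circ\iota_B,c+c'\rangle\le\mathbb E|c+c'|=1+\langle c,c'\rangle,$$
contrary to Lemma B.9(b).

Second, put $\rho=\bar q^{1/2}$. If $\phi$ is satisfiable, $\rho$ is the norm of the array $B\mapsto\psi(t_{B,c_B^*})$. Otherwise $\rho=0$. In both cases $\rho$ is $(1+2\kappa)$-Lipschitz in $y$. We claim that
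$$v=\vartheta(\rho^2)\,\Pi+e,\qquad\text{where }\|e\|_*=o(1).\tag{9}$$

Suppose that $j$ labels of a block have $|t_{B,c}|>\tau$. Summing their encodings with the appropriate signs and using Lemma B.10(a) gives $j^2\tau^2\le j+j^2\tau^2/2$. So $j\le2/\tau^2$. It follows that $y\mapsto q$ is bounded and $O(1)$-Lipschitz in the norm $\|\cdot\|_{2,1}$. By Lemma B.9(d), the map $e_0=\mathcal Aq-\bar q\Pi$ has $\|e_0\|_*=o(1)$.

Since $\vartheta$ is odd, $e=\vartheta(\bar q\Pi+e_0)-\vartheta(\bar q\Pi)$. Thus $\|e\|=o(1)$, and
$$\dot e=\big(\vartheta'(\bar q\Pi+e_0)-\vartheta'(\bar q\Pi)\big)\,\dot{\bar q}\,\Pi+\vartheta'(\bar q\Pi+e_0)\,\dot e_0 .$$
Here $\dot{\bar q}$ is a bounded scalar, so $\|\dot e\|=O(\|e_0\|+\|\dot e_0\|)=o(1)$. This proves (9).

**Completeness.** Let $u_B=\mathrm{Enc}(c_B^*)$. At $y=u$, the weight $q_{B,c}$ is one on true labels and zero on false labels. Hence $\mathcal Aq=v=\Pi$ and $s_{B,c_B^*}=1$, so $H(u)=z_0$. These values and Lemma B.10(c) also show that $u$ is integral.

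**Soundness.** If $\phi$ is unsatisfiable, then $v=e$, so $s_{B,c}\le8\|e\circ\iota_B\|$. By (8) and (9), $\|H(y)-(y,0)\|=o(1)$. Therefore $\|H(y)-z_0\|\ge1-o(1)$ for all $y$.

**Near-isometry.** Take two inputs $y,y'$, and mark the quantities belonging to $y'$ with primes. Assume that $\rho'\le\rho$. Write
$$H(y)-H(y')=\big[H_s(y)-H_s(y')\big]+\big[H_s(y')-H_{s'}(y')\big].$$

With $s$ fixed, each block of $H_s$ applies a spiral along at most one unit vector and preserves its orthogonal complement. By (8), the norm of the first bracket differs from $\|y-y'\|$ by at most $\pi\kappa\|y-y'\|$.

In block $B$, the second bracket has norm at most $\frac\pi2\sum_c|s_{B,c}-s'_{B,c}|\,|\psi(t'_{B,c})|$. At most two terms of this sum are nonzero. By (9),
$$|s_{B,c}-s'_{B,c}|\le8\,|\vartheta(\rho^2)-\vartheta(\rho'^2)|\,|\langle\Pi\circ\iota_B,c\rangle|+8\,\|(e-e')\circ\iota_B\| .$$
Now take the root mean square over $B$. The last term contributes $o(1)\|y-y'\|$ by (9). The first term contributes $o(1)\|y-y'\|$ on false labels, by Lemma B.9(b). On true labels it contributes zero if $\rho'=0$, and otherwise at most
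$$4\pi\rho'\,|\vartheta(\rho^2)-\vartheta(\rho'^2)|\le8\pi\kappa\,\rho'\ln(\rho/\rho')\le8\pi\kappa(\rho-\rho')\le8\pi\kappa(1+2\kappa)\|y-y'\| .$$
Since $\kappa\le1/100$, we have $\pi+8\pi(1+2\kappa)<29$. For large $n$ it follows that
$$\Big|\|H(y)-H(y')\|-\|y-y'\|\Big|\le30\kappa\|y-y'\| .$$

**The network.** Lemma B.8 gives a two-layer network $h_0=(h_1,h_2)$ with $\|h_0-H\|_*\le\kappa$. Let $m$ be its width. It changes distances by a factor in $[1-31\kappa,1+31\kappa]$. If $\phi$ is satisfiable, then $h_0(u)=z_0$ exactly. Otherwise $\|h_0(y)-z_0\|\ge1-2\kappa$ everywhere.

It remains to control the width and pass to Euclidean norms. Let $K$ be the least perfect square with $K\ge(m+1+|\mathcal B|)/\eta$, and put $d=|\mathcal B|DK$. For $x\in[-1,1]^{\mathcal B\times[D]\times[K]}$, let $\bar x$ be its average over the last index. Let $\mathrm{rep}$ repeat an array along that index. Define
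$$h(x)=\frac{\big(x+\mathrm{rep}(h_1(\bar x)-\bar x),\ \sqrt{DK}\,h_2(\bar x)\big)}{1+31\kappa},\qquad z=\frac{(0,\ \sqrt{DK}\,\mathbf 1)}{1+31\kappa}.$$
On the cube, $x_i=\sigma(x_i+1)-\sigma(1)$. So $h$ is a two-layer network with rational weights, $m_1\le d+m+1$ and $m_2=d+|\mathcal B|$. Both are at most $(1+\eta)d$.

The array $x-\mathrm{rep}(\bar x)$ is orthogonal to all repeated arrays. Hence
$$\frac{(1+31\kappa)^2}{d}\|h(x)-h(x')\|_2^2=\|x-x'\|^2-\|\bar x-\bar x'\|^2+\|h_0(\bar x)-h_0(\bar x')\|^2 .$$
So $h$ is 1-Lipschitz, and its lower Lipschitz constant is at least $\frac{1-31\kappa}{1+31\kappa}\ge1-\eta$.

If $\phi$ is satisfiable, then $h(\mathrm{rep}(u))=z$. Otherwise the same orthogonality gives
$$\|h(x)-z\|_2\ge\frac{1-2\kappa}{1+31\kappa}\sqrt d>(1-\eta)\sqrt d$$
for all $x$ in the cube. ∎

### B.7 Proof of Theorem B.7

In this proof, choose a rational $\kappa>0$ with $\frac{1-4\kappa}{1+2\kappa}>\epsilon$. Take an instance from Theorem B.4 with $\delta=\kappa^3$, and embed its right alphabet in $\mathbb F_2^r$. The input $y$ has one coordinate $y(v,\beta)$ for each right vertex $v$ and each $\beta\in\mathbb F_2^r$. Define
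$$\hat y_v(b)=\mathbb E_\beta\,y(v,\beta)(-1)^{\beta\cdot b},\qquad F_u(y)=\max_a\,\mathbb E_{v\sim u}\,\hat y_v(p_{uv}(a)),\qquad F=\mathbb E_uF_u .$$

If the instance is satisfiable, the Hadamard encoding of the right labels is a vertex of the cube with $F=1$.

Suppose instead that the instance has value at most $\delta$. By Parseval's identity, each $v$ has at most $\kappa^{-2}$ coefficients larger than $\kappa$ in absolute value. These are covered by at most $\kappa^{-2}$ right labelings. So $F\le\kappa+\kappa^{-2}\delta=2\kappa$ on the whole cube.

Each $F_u$ depends on $O(1)$ coordinates and is 1-Lipschitz in their normalized norm. Mollify it, approximate the result in $C^1$ by a rational polynomial, and add the multilinear interpolant of the errors at the vertices. The dimension is constant, so this last correction can be made arbitrarily small in $C^1$. We obtain a $(1+\kappa)$-Lipschitz polynomial that is within $\kappa$ of $F_u$ and equals it at the vertices. Only finitely many local functions occur, so these polynomials can be fixed in advance.

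By biregularity, their average over $u$ is $(1+\kappa)$-Lipschitz. Step 2 of Lemma B.8 turns this average into a $(1+2\kappa)$-Lipschitz network $h_0$ that is within $2\kappa$ of $F$ and equals $F$ at the vertices.

Let $h$ consist of $d$ copies of $h_0/(1+2\kappa)$, and let $z=\mathbf 1/(1+2\kappa)$. Then $h$ is 1-Lipschitz in the Euclidean norm. In the satisfiable case $z\in h(\{\pm1\}^d)$. In the other case,
$$\|h(y)-z\|_2\ge\frac{1-4\kappa}{1+2\kappa}\sqrt d>\epsilon\sqrt d$$
for every $y$ in the cube. ∎
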